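# Average Score Error at One Noise Level Controls Weighted Tangent Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

At a singular point of a data distribution, first-order geometry is a cone. Its angular measure records the directions in which mass leaves the point and the share carried by each. An exact score at one noise level $\sigma$ identifies this measure, but training controls only the mean squared error of the score. We ask whether that is enough. Suppose the data approach a cone of degree $d$ at Hölder rate $\beta$, and the excess denoising loss is at most $\varepsilon^2\sigma^d$. We sample the angular measure to Wasserstein error $O(\varepsilon+\sigma^{\beta/(1+\beta)})$, without pointwise score accuracy, a branch bound, separation, or a minimum weight. The number of queries is polynomial in the inverse accuracy and independent of the ambient dimension. The error constant depends on a Gaussian width of the data in place of that dimension. An unknown center and degree are recovered at the same order, up to a condition number. For a known center and $\varepsilon$ at least polynomial in $\sigma$, the rate is minimax up to a factor $\log^{1/4}(1/\sigma)$. Any method confined to a fixed normalized window has error at least of order $1/\log(1/\varepsilon)$. For exact cones, we also prove a logarithmic Sobolev inequality with the optimal constant in every dimension.

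## 1 Introduction

Denoising score matching fits the field $s_\sigma=\nabla\log(\mu*\varphi_\sigma)$ in mean square under the noised data. Zhao and Ni [1] showed that near a homogeneous junction the exact field contains the full first-order geometry. An Ornstein–Uhlenbeck identity gives the center and the homogeneity degree, and one shell then identifies the angular measure. Their quantitative guarantees concern finitely many separated planar rays and require an external pointwise bound on the score error. In their experiments, longer training improved the score while the recovered angular moments became worse.

This leaves open the link between the training objective and the geometry:

> Does a small denoising loss at one noise level force a field to contain the weighted tangent geometry, and can that geometry be extracted efficiently?

There are three obstacles. A mean-square bound says nothing about chosen query points. In high dimension it says almost nothing about a whole ball of radius $O(\sigma)$, because noised data lie at distance about $\sigma\sqrt D$ from the support. Finally, inverting a shell amplifies fine angular detail at least exponentially in its frequency.

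We answer the question affirmatively by sampling the angular measure. Homogeneity turns one noise level into all finer ones, so one denoiser drives a whole reverse diffusion. Its queries move outward along the cone and stay where the loss is measured. Each doubling of the radius halves the angular uncertainty, and errors made far from the center can be confined to the fine detail. Our contributions are:

1. **Recovery from the loss alone.** For arbitrary angular measures in any ambient dimension, the error is linear in the root mean squared score error, plus a finite-noise term (Theorem 1).
2. **Calibration without dimension dependence.** Pairs of correlated Gaussian probes remove every ambient-size term from the Ornstein–Uhlenbeck identity. The kernel of the resulting system is exactly the translation symmetry of the cone (Proposition 1).
3. **Matching lower bounds.** Both terms in the rate are necessary, the second up to a logarithm. Queries in a bounded window cannot attain the rate (Theorem 2).
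4. **A sharp inequality for cones.** Score error at one noise level bounds the relative entropy of the angular measures, with an explicit best constant (Theorem 3).

## 2 Tangent geometry from the denoising loss

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $Z\sim N(0,I_D)$ have density $\varphi$. For $d>0$ and a probability measure $\Lambda$ on $\mathbb S^{D-1}$, define the cone $d\nu=r^{d-1}dr\,d\Lambda(\theta)$ and

$$
k(s)=\int_0^\infty r^{d-1}e^{-r^2/2+rs}\,dr,\qquad H(y)=\int k(\theta\cdot y)\,d\Lambda(\theta),\qquad q=\nu*\varphi=\varphi H .
$$

The posterior and denoiser of the cone are

$$
\Pi_y(dx)=\frac{e^{x\cdot y-|x|^2/2}}{H(y)}\,\nu(dx),\qquad m(y)=\nabla\log H(y)=\int x\,\Pi_y(dx).
$$

Its score is $F_\Lambda(y)=m(y)-y$. Let $V$ be the subspace of directions along which $\nu$ is translation invariant. A center is identifiable only modulo $V$.

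### 2.1 Data and error model

Fix $0<\beta\le1$, $L\ge1$ and $w\ge2$. A probability measure $\mu$ with a marked point $x_0$ belongs to $\mathcal M(\beta,L,w)$ if the following hold.

**(A1) Conical approximation.** There are a cone $\nu$ of degree $d\in[1/L,L]$ and a number $a\ge1/L$ such that

$$
\mu=a\int_{|x|\le1}\rho(x)\,\mathsf K(x,\cdot)\,\nu(dx)+\mu_{\rm far}.
$$

Here $|\log\rho(x)|\le|x|^\beta$. The probability kernel $\mathsf K(x,\cdot)$ is carried by the closed ball with center $x_0+x$ and radius $|x|^{1+\beta}/2$. The positive measure $\mu_{\rm far}$ is carried by $\{|x-x_0|\ge1/2\}$.

**(A2) Width.** Let $S$ consist of the unit vectors parallel to $x-x'$ with $x,x'\in\operatorname{supp}\nu$, or to $x-x_0$ with $x\in\operatorname{supp}\mu$. Then $\mathbb E\sup_{e\in S}|e\cdot Z|\le w$.

After a choice of length unit, (A1) covers finite unions of $C^{1,\beta}$ pieces of equal dimension with positive $C^{0,\beta}$ densities. The pieces may have boundaries and corners and may meet tangentially. The measure $\Lambda$ may also be fractal.

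Condition (A2) always holds with $w=\max\{2,\sqrt D\}$. For a union of $K$ uniformly $C^{1,\beta}$ half-branches, it holds with $w=O(\sqrt{\log 2K})$ in every dimension. Indeed, $S$ then lies in $K^2$ circles and $2K$ curves of bounded length.

The learned field $\hat s:\mathbb R^D\to\mathbb R^D$ is any measurable map whose excess denoising loss at one level $\sigma\le1$ satisfies

$$
\sigma^2\int|\hat s-s_\sigma|^2\,d(\mu*\varphi_\sigma)\le\varepsilon^2\sigma^d. \tag{1}
$$

The factor $\sigma^d$ is the order of the mass within distance $\sigma$ of $x_0$. Put

$$
\eta_0=\varepsilon+\sigma^{\beta/(1+\beta)} .
$$

Constants $C$ depend only on $\beta$, $L$, and any moment order in use. We write $A\lesssim B$ for $A\le e^{Cw^2}B$. This factor does not involve $D$, and it is polynomial in $K$ for the junctions above. The distance $W_1$ uses the Euclidean metric.

### 2.2 Recovery guarantee

The procedure is given $\beta,L,w,\sigma,\varepsilon$, a point $c$, and query access to $\hat s$. It returns $\hat x_0$, $\hat d$, and a sampler whose output law we call $\hat\Lambda$.

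**Theorem 1 (Recovery from average score error).** *Let $(\mu,x_0)\in\mathcal M(\beta,L,w)$, and let $\hat s$ satisfy (1).*

*(a) If $c=x_0$ is known, then*

$$
\boxed{\,W_1(\hat\Lambda,\Lambda)+\mathbb E|\hat d-d|\lesssim\varepsilon+\sigma^{\beta/(1+\beta)}.\,}
$$

*(b) Suppose only that $|c-x_0|\le L\sigma$. Let $\kappa\in(0,1]$ be a supplied lower bound on the nonzero eigenvalues of the matrix $\Gamma$ in (3). Then*

$$
\mathbb E\Big[\frac{\operatorname{dist}(\hat x_0,x_0+V)}{\sigma}+|\hat d-d|+W_1(\hat\Lambda,\Lambda)\Big]\lesssim\frac{\varepsilon+\sigma^{\beta/(1+\beta)}}{\kappa}.
$$

*Calibration uses $O(\eta_0^{-13})$ queries and each draw uses $O(\eta_0^{-5})$, with absolute implied constants.*

If $\Lambda$ has at most $K$ atoms, the empirical measure of $n=\lceil K/\eta_0^2\rceil$ draws satisfies the same bound in expectation. To see this, couple each draw optimally with a draw from $\Lambda$. The empirical measure of the latter draws has expected error at most $\sqrt{K/n}$.

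## 3 From average error to an algorithm

For a reference point $c$, the learned denoiser in normalized coordinates is

$$
\hat m(y)=y+\sigma\hat s(c+\sigma y).
$$

Let $[v]_r$ be the projection of $v$ onto the ball of radius $r$ about zero. Given an accuracy $\eta$, set $\bar m=[\hat m]_{\eta^{-1/4}}$. Call $(c,\eta)$ *admissible* if $\eta=2^{-J}$ for an integer $J$, $|c-x_0|\le2L\sigma$, and

$$
C_1\big\{\eta_0+\operatorname{dist}(c,x_0+V)/\sigma\big\}\le\eta\le1/C_1,
$$

where $C_1=C_1(\beta,L)$ is sufficiently large.

### 3.1 Center and degree from paired probes

Let $b=(x_0-c)/\sigma$, $m_b(y)=b+m(y-b)$ and $u(y)=m_b(y)-y$. In these variables the Ornstein–Uhlenbeck identity of [1] is

$$
\nabla\cdot m_b+(m_b-b)\cdot u=d. \tag{2}
$$

**Idea.** The term $m_b(y)\cdot y$ in (2) could multiply a score error by $\sqrt D$. Conditioning on a second, correlated probe makes the divergence cancel this term. What remains pairs the denoiser with noise independent of its input.

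Let $Y,W$ be independent standard Gaussian vectors, and let $Y'=(Y+W)/\sqrt2$. Define

$$
T=m_b(Y)\cdot\big(m_b(Y)-W\big),\qquad
\Gamma=\operatorname{Cov}\big(u(Y'),u(Y)\big),\qquad
\gamma=\operatorname{Cov}\big(u(Y'),T\big). \tag{3}
$$

Write $\bar u$ and $\bar T$ for the same quantities with $\bar m$ in place of $m_b$.

**Algorithm 1 (Calibration).** If the center is known, set $\hat b=0$ and go to step 4.

1. Evaluate $\bar m$ at $\eta^{-5}$ independent standard Gaussian points. Let $P$ be the orthogonal projection onto the span of the values.
2. From $\eta^{-13}$ fresh pairs $(Y,W)$, form the unbiased sample covariance $\hat\Gamma$ of $(P\bar u(Y'),P\bar u(Y))$, and likewise $\hat\gamma$ of $(P\bar u(Y'),\bar T)$.
3. Let $\hat b$ minimize $|\hat\Gamma x-\hat\gamma|$ over $x\in\operatorname{range}P$ with $|x|\le L$.
4. Average $\eta^{-2}$ fresh values of $\bar m(Y)\cdot(\bar m(Y)-\hat b)$ and project onto $[1/L,L]$. Return this value as $\hat d$, together with $\hat x_0=c+\sigma\hat b$.

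**Proposition 1 (Dimension-free calibration).** *For every cone, $\Gamma$ is symmetric and positive semidefinite, and*

$$
\ker\Gamma=V,\qquad \Gamma b=\gamma,\qquad d=\mathbb E\big[m_b(Y)\cdot(m_b(Y)-b)\big].
$$

*Suppose $(x_0,\eta)$ is admissible and $|b|\le L$. Then $\operatorname{dist}(\hat b,b+V)\lesssim\eta/\kappa$ outside an event of probability $\lesssim\eta$, and $\mathbb E|\hat d-d|\lesssim\eta/\kappa$. For a known center, $\mathbb E|\hat d-d|\lesssim\eta$.*

Appendix B gives the proof. Embedding the cone in a larger space only adds eigenvalues equal to $2^{-1/2}$. Moreover, $\Gamma$ is continuous under weak convergence of $\Lambda$. Colliding branches and vanishing weights therefore leave $\kappa$ bounded below whenever the limiting cone has no translation symmetry.

### 3.2 Directions and weights from a self-similar diffusion

Draw $\xi_1\sim N(0,I)$ and $X\sim\Pi_{\xi_1}$. For $t\ge1$, continue $\xi_t$ as a Brownian motion with drift $X$. This is the observation process of stochastic localization [7, 8]. Let $\mathcal F_t$ be its filtration.

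Given $\mathcal F_t$, the law of $X$ is proportional to $e^{x\cdot\xi_t-t|x|^2/2}\nu(dx)$. By homogeneity, $\sqrt t\,X$ has conditional law $\Pi_{\xi_t/\sqrt t}$. The innovation theorem [15, Chapter 7] gives an $\mathcal F_t$-Brownian motion $B$ with

$$
d\xi_t=M_t\,dt+dB_t,\qquad M_t=\mathbb E[X\mid\mathcal F_t]=t^{-1/2}m(\xi_t/\sqrt t). \tag{4}
$$

Only one denoiser appears in (4). Replacing it by the learned one gives the path functional $\hat M_t=t^{-1/2}\hat m(\xi_t/\sqrt t)$.

The Gaussian starting point keeps the queries in the region controlled by (1), but it biases the weights. The law of $X$ is proportional to $\alpha(x)\nu(dx)$, where

$$
\alpha(x)=\mathbb E\,e^{x\cdot Z-|x|^2/2-\ell(Z)},\qquad \ell=\log H-\mathbb E\log H(Z). \tag{5}
$$

We remove this bias by rejection. The function $\ell$ is a path integral of $m$, so it can also be estimated from queries.

**Idea.** At time $4^j$ the queries are about $2^j\sigma$ from the center along the data, and $X$ is determined to accuracy $2^{-j}$. At the last scales, curvature can change the law of the path by a constant amount. Clipping each dyadic increment prevents these late errors from undoing earlier progress.

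**Algorithm 2 (One draw from $\hat\Lambda$).** Let $\eta=2^{-J}$ and $n=\eta^{-2}$.

1. Start from $\xi_1\sim N(0,I)$. Iterate $\xi_{t+\eta^2}=\xi_t+\eta^2\hat M_t+\eta Z_t$, with fresh standard Gaussians $Z_t$, until $t=\eta^{-2}$.
2. With the convention $\hat M_{1/4}=0$, set
$$
\hat X=\sum_{j=0}^J\hat I_j,\qquad \hat I_j=\big[\hat M_{4^j}-\hat M_{4^{j-1}}\big]_{r_j},\qquad r_j=\eta\,(2^j\eta)^{-3/2}.
$$
3. For $i,l\le n$, draw fresh standard Gaussians $Z_i,W_{il}$ and uniform angles $\tau_{il}\in[0,\pi/2]$. Set
$$
\hat\ell_i=\frac{\pi}{2n}\sum_{l}\bar m(Z_i\cos\tau_{il}+W_{il}\sin\tau_{il})\cdot(Z_i\sin\tau_{il}-W_{il}\cos\tau_{il}),
$$
$$
\hat\alpha(x)=\frac1n\sum_i e^{x\cdot Z_i-|x|^2/2}\min\{e^{-\hat\ell_i},\eta^{-1/4}\}.
$$
4. Let $\chi(r)=(\min\{r,1-r\})_+$ and $\alpha_*=e^{-3w-1-\sqrt L}$. With probability $\chi(|\hat X|)\,\alpha_*/\max\{\alpha_*,\hat\alpha(\hat X)\}$, return $\hat X/|\hat X|$. Otherwise restart. After $1/\eta$ rejections, return any unit vector.

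**Proposition 2 (Stable self-similar sampling).** *If $(c,\eta)$ is admissible, then $W_1(\operatorname{Law}\hat X,\operatorname{Law}X)\lesssim\eta$.*

**Proposition 3 (Correct weights).** *If $(c,\eta)$ is admissible, the output law of Algorithm 2 satisfies $W_1(\hat\Lambda,\Lambda)\lesssim\eta$.*

Appendix A transfers (1) to the process (4). Appendices C and D then prove the two propositions.

*Proof of Theorem 1.* Take the smallest dyadic $\eta\ge C_1\eta_0$. Part (a) follows from Propositions 1 and 3.

For (b), Proposition 1 gives $\operatorname{dist}(\hat x_0,x_0+V)/\sigma\le e^{Cw^2}\eta/\kappa$ outside an event of probability $\lesssim\eta$. Also, $|\hat x_0-x_0|\le2L\sigma$ always holds. Run Algorithm 2 at $\hat x_0$ with the smallest dyadic $\eta'\ge C_1(\eta_0+e^{Cw^2}\eta/\kappa)$, and apply Proposition 3.

The three errors never exceed $2L$, $L$ and $2$, which handles the exceptional event. If $\eta$ or $\eta'$ exceeds $1/C_1$, the same trivial bounds prove the claim without queries. The query counts follow from the algorithms. ∎

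## 4 Information beyond a bounded window

**Idea.** A small change of weights is visible only where the smoothed branches overlap, and that region has mass of order $\sigma^d$. Separately, a star of many rays can be twisted near its center. If the twist ends before the rays separate at resolution $\sigma$, the score barely changes.

For a possibly randomized estimator, define its *risk* as the supremum of $\mathbb E\,W_1(\hat\Lambda,\Lambda)$ over all $(\mu,0)\in\mathcal M(\beta,L,w)$ of degree $d$ and all $\hat s$ satisfying (1).

**Theorem 2 (Lower bounds).** *Let $D\ge2$ and $d\in[1/L,L]$. Suppose the center and degree are known.*

*(a) For every $N\ge1$ there are $c_0,\sigma_0>0$, depending only on $\beta,d,N$, with the following property. If $\sigma\le\sigma_0$ and $\sigma^N\le\varepsilon\le1$, every estimator that sees the entire field $\hat s$ has risk at least*

$$
c_0\left\{\varepsilon+\left(\frac{\sigma}{\sqrt{\log(1/\sigma)}}\right)^{\beta/(1+\beta)}\right\}.
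$$

*(b) For every $R_0>0$ there are $c_0,C_0>0$, depending only on $R_0,d$, with the following property. If $0<\varepsilon\le1$, every estimator that sees $\hat s$ only on $B(0,R_0\sigma)$ has risk at least $c_0/\log(2/\varepsilon)$. Its risk is at least $c_0$ if $D\ge C_0\log(2/\varepsilon)$.*

Appendix E gives the proof. For $\beta=1$ and fixed width, Theorems 1(a) and 2(a) identify the minimax rate as $\varepsilon+\sqrt\sigma$, up to the logarithm. The faster bias $O(\sigma^\beta)$ obtained in [1] for a fixed separated junction cannot hold uniformly over cones. Part (b) shows that the outward motion of the queries is necessary.

For exact cones, the relation between score error and weights has a sharp form.

**Idea.** Relative entropy is an integral of score error over noise levels. For two cones of the same degree, the integrand is a power of the noise level times its value at one level.

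**Theorem 3 (Sharp logarithmic Sobolev inequality for cones).** *Let $D\ge1$ and $d>0$. For all probability measures $\Lambda,\Lambda'$ on $\mathbb S^{D-1}$,*

$$
\int_{\mathbb R^D}|F_\Lambda-F_{\Lambda'}|^2\,q_\Lambda\,dy\ \ge\ \lambda_d\,\mathrm{KL}(\Lambda\,\|\,\Lambda'),\qquad
\lambda_d=2d\;\mathbb E\,\frac{k(g)k(-g)}{k(g)+k(-g)},
$$

*where $g\sim N(0,1)$. The constant is optimal for every $D$ and $d$. In particular, $\lambda_1=2/\sqrt\pi$.*

Either side may be infinite. The proof is in Appendix F.

## 5 Related work

**Score geometry.** Scores have been used to estimate the dimensions of manifolds and strata [16, 17], and Brosse and Dalalyan [4] derive their expansions at boundaries and corners. The inverse problem studied here, identity (2), and its weak use for calibration are due to Zhao and Ni [1]. Their sequel [2] recovers the curvature of supplied rays from two noise levels and pointwise-accurate queries.

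**Guarantees from the loss.** The closest result under average error is by Zhao, Chen, Shi and Ni [3]. They determine the loss needed to recover the topology of a regular metric graph, using a range of noise levels. We share their use of Gaussian probes, clipping, and a common field for lower bounds. Dennehy et al. [5] control mixture weights by the loss over a noise schedule. Theorem 1 uses one level and recovers an unknown measure on directions.

**Sampling and information inequalities.** Levac et al. [6] observe that a homogeneous prior has a scale-equivariant denoiser, and they use equivariance to sample below a training noise level. This is the scaling in (4). We use Girsanov's theorem as in [9] and martingale discretization as in [10]. Posterior localization at an intrinsic dimension appears in [11, 12], and the path integral in Algorithm 2 is the Maurey–Pisier rotation [18]. The new steps are the transfer of a single-level loss from a curved singular measure to its cone, the clipped multiscale readout, the weight correction, and the paired calibration. Theorem 3 combines homogeneity with Verdú's identity [13] and a two-point reduction like that of Ordentlich and Polyanskiy [14].

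## 6 Limitations and conclusion

As in [1], a point within $O(\sigma)$ of the singularity must be supplied. With an unknown center, our bound degrades near cones that have an additional translation symmetry. Assumption (A1) excludes strata of different dimensions through $x_0$. The factor $e^{Cw^2}$ and the query exponents are not optimized, and we report no experiments. Optimality is claimed for the angular measure only, in the regime of Theorem 2(a).

Within this scope, the ordinary denoising objective at one noise level controls weighted tangent geometry. A number of queries independent of the ambient dimension extracts it at the nearly optimal rate.

## Appendix A. Transferring the loss to the tangent cone

Let $(c,\eta)$ be admissible and put $\delta(r)=\eta+(\eta r)^{1+\beta}$. Let $\tilde\mu$ be the image of $\mu/(a\sigma^d)$ under $x\mapsto(x-c)/\sigma$. Write $\tilde p=\tilde\mu*\varphi$ and $\tilde m(y)=y+\nabla\log\tilde p(y)$. By (1),

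$$
\int|\hat m-\tilde m|^2\,\tilde p\le L\varepsilon^2\le\eta^2. \tag{6}
$$

### A.1 The normalized measure

**Lemma 1.** *There is a decomposition $\tilde\mu=\mu_1+\mu_2$ with these properties.*

1. *$\mu_1=\int_{|x|\le1/\eta}\tilde\rho(x)\tilde{\mathsf K}(x,\cdot)\,\nu(dx)$, where $|\log\tilde\rho(x)|\le\delta(|x|)$ and the probability kernel $\tilde{\mathsf K}$ moves $x$ by at most $\delta(|x|)$.*
2. *$\mu_2$ is carried by $\{|x|\ge1/(4\eta)\}$, and $\mu_2(B(0,r))\le Cr^d$ for all $r$.*
3. *Let $G(y)=\sup_e|e\cdot y|$, where $e$ ranges over unit vectors parallel to a chord of $\operatorname{supp}\nu$ or to a point of $\operatorname{supp}\mu_2$. Then $\mathbb EG(Z)\le3w$.*

*Proof.* Write $(c-x_0)/\sigma=v+v'$ with $v\in V$ and $v'\perp V$. Then $|v|\le2L$ and $|v'|\le\eta/C_1$. Parameterize the cone point in (A1) as $\sigma(x+v)$. By homogeneity and invariance along $V$, the measure of $x$ is $\sigma^d\nu$.

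The normalized data point differs from $x$ by at most $|v'|+\frac12\sigma^\beta|x+v|^{1+\beta}$. Its log-density is at most $\sigma^\beta|x+v|^\beta$ in absolute value. Since $\sigma^\beta\le(\eta/C_1)^{1+\beta}$, both bounds are at most $\delta(|x|)$. Also $\sigma\le\eta/C_1$, so the chart contains $\{|x|\le1/\eta\}$. This defines $\mu_1$ and proves item 1.

The remaining mass has normalized distance at least $1/(2\eta)-L$ from $x_0$, hence at least $1/(4\eta)$ from $c$. Assumption (A1) gives $\mu(B(x_0,r))\le Car^d$ for $r<1/2$. The bound $a\ge1/L$ gives the same for $r\ge1/2$. This proves item 2.

A point $x\in\operatorname{supp}\mu_2$ equals $x'-(v+v')$, where $x'$ is parallel to an element of $S$. Since $|x|\ge2L$, we have $|x'|\le2|x|$. Therefore $G(y)\le2\sup_{e\in S}|e\cdot y|+|(v+v')\cdot y|/(2L)$, which proves item 3. ∎

### A.2 Moments of the ideal process

Fix $|z|\le L$. Let $\mathbb P$ be the law of $(X,\xi)$ from Section 3.2, now started at $\xi_1\sim N(z,I)$. Put

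$$
Y_t=\xi_t/\sqrt t,\qquad U_t=\sqrt t\,X,\qquad N_t=Y_t-U_t.
$$

Let $\mathbb Q$ be the $\sigma$-finite measure under which $X$ has measure $\nu$ and $\xi_t-tX$ is an independent standard Brownian motion, observed for $t\ge1$. Then

$$
d\mathbb P=\omega\,d\mathbb Q,\qquad \omega=\varphi(\xi_1-z)/q(\xi_1).
$$

Under $\mathbb Q$, the variable $Y_t$ has density $t^{-d/2}q$. Let $\bar{\mathbb Q}$ be the probability measure proportional to $e^{-|X|}\mathbb Q$. Under it, $N_t$ is standard Gaussian and independent of $X$, and $|X|$ has a Gamma law with shape $d$. Unmarked norms and expectations refer to $\mathbb P$.

**Lemma 2.** *For every $y$,*

$$
|m(y)|\le G(y)+\sqrt d,\qquad e^{-\sqrt d\,G(y)}\le H(y)/k(0)\le e^{G(y)^2/2+\sqrt d\,G(y)}. \tag{7}
$$

*For every fixed $p\ge1$, every random variable $f$, and every $t\ge1$,*

$$
\|f\|_p\lesssim\|f\|_{L^{2p}(\bar{\mathbb Q})},\qquad
\|\omega\|_p+\|e^{|X|}\|_p+\|G(N_t)\|_p+\|U_t-m(Y_t)\|_p\lesssim1. \tag{8}
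$$

*Proof.* Integration by parts gives $k''=sk'+dk$, and Cauchy–Schwarz gives $(k'/k)^2\le k''/k$. Hence $0\le k'/k\le s_++\sqrt d$. Since $0\in\operatorname{supp}\nu$, we have $|\theta\cdot y|\le G(y)$ on $\operatorname{supp}\Lambda$. These facts give (7), as well as

$$
\int e^{p|x|}\,\Pi_y(dx)=\frac1{H(y)}\int k(\theta\cdot y+p)\,d\Lambda\le e^{p(G(y)+p+\sqrt d)}.
$$

The function $G$ is $1$-Lipschitz, so Gaussian concentration gives $\mathbb Ee^{pG(\xi_1)}\le e^{p(3w+L)+p^2/2}$. This bounds the moments of $e^{|X|}$ and of $\omega=e^{z\cdot\xi_1-|z|^2/2}/H(\xi_1)$. Next,

$$
\mathbb E|f|^p\le\big(\mathbb E\,\omega e^{|X|}\big)^{1/2}\Big(\int|f|^{2p}e^{-|X|}\,d\mathbb Q\Big)^{1/2}.
$$

This proves the first part of (8), and with it the bound on $G(N_t)$.

Finally, let $U_t'$ be a conditionally independent copy of $U_t$ given $\mathcal F_t$. The vector $U_t-U_t'$ is a chord, so

$$
|U_t-U_t'|\le G(U_t-U_t')\le G(Y_t-U_t)+G(Y_t-U_t').
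$$

Both terms on the right have the law of $G(N_t)$. Conditional Jensen's inequality now bounds $\|U_t-m(Y_t)\|_p$. ∎

### A.3 Score error along the process

**Lemma 3.** *For $1\le t\le\eta^{-2}$ there is an event $\mathcal G_t$, determined by $Y_t$, such that*

$$
\mathbb E\,\frac{|\hat m(Y_t)-m(Y_t)|^2\,\mathbf 1_{\mathcal G_t}}{1+\omega}\lesssim\delta(\sqrt t)^2,\qquad
\mathbb P\Big(\mathcal G_t^c\cap\Big\{|U_t|\le\frac1{32\eta}\Big\}\Big)\lesssim\eta^8. \tag{9}
$$

*Proof.* Abbreviate $\delta=\delta(\sqrt t)$, and note that $\delta\le2\eta\sqrt t$.

*Near mass.* Let $\nu_2$ be the restriction of $\nu$ to $\{|x|>1/\eta\}$. On that set define $\tilde\rho=1$ and let $\tilde{\mathsf K}$ fix $x$. Given all other variables, draw $\Delta$ so that $U_t+\Delta$ has law $\tilde{\mathsf K}(U_t,\cdot)$. Put

$$
\mathcal L=\tilde\rho(U_t)\,e^{\Delta\cdot N_t-|\Delta|^2/2}.
$$

Under $\bar{\mathbb Q}$, the Gaussian $N_t$ is independent of $(U_t,\Delta)$. Both $|\Delta|$ and $|\log\tilde\rho(U_t)|$ are at most $\min\{2,\delta(1+|X|^2)\}$. By (8), for every fixed $p$,

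$$
\|1/\mathcal L\|_p\lesssim1,\qquad \|\mathcal L-1\|_p+\|\Delta\|_p\lesssim\delta.
$$

The conditional law of $U_t$ is $\Pi_{Y_t}$. Consequently,

$$
A:=\int\frac{\varphi(Y_t-x)}{q(Y_t)}\,d(\mu_1+\nu_2)=\mathbb E[\mathcal L\mid\mathcal F_t],
$$

$$
A':=\int(x-m(Y_t))\frac{\varphi(Y_t-x)}{q(Y_t)}\,d(\mu_1+\nu_2)
=\mathbb E\big[(U_t-m(Y_t))(\mathcal L-1)+\Delta\mathcal L\mid\mathcal F_t\big].
$$

Jensen's and Hölder's inequalities give $\|1/A\|_p\lesssim1$ and $\|1/A-1\|_p+\|A'\|_p\lesssim\delta$.

*The good event.* Define

$$
\mathcal G_t=\Big\{G(Y_t)\le\frac1{16\eta},\quad A\ge\tfrac12t^{-1/(2L)}\Big\}.
$$

If the second condition fails, then $1/A-1>t^{1/(2L)}$. Since $\delta t^{-1/(2L)}\le2\eta^{1/L}$, Markov's inequality with $p=8L$ bounds this probability by $\lesssim\eta^8$. For the first condition, use $G(Y_t)\le|U_t|+G(N_t)$ and (8). This proves the second part of (9).

*Far mass.* On $\mathcal G_t$, every $x$ in the support of $\mu_2+\nu_2$ satisfies $x\cdot Y_t\le|x|/(16\eta)\le|x|^2/4$. By (7) and polynomial growth of these measures,

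$$
\int\big(1+|x-m(Y_t)|\big)\frac{\varphi(Y_t-x)}{q(Y_t)}\,d(\mu_2+\nu_2)\le Ce^{C/\eta-1/(128\eta^2)}\le\eta^2/4,
$$

provided $C_1$ is large. On $\mathcal G_t$ we also have $A\ge\eta/2$. Since $\tilde\mu=(\mu_1+\nu_2)+\mu_2-\nu_2$, it follows that on $\mathcal G_t$,

$$
\tilde p(Y_t)/q(Y_t)\ge A/2,\qquad |\tilde m(Y_t)-m(Y_t)|\le2(|A'|+\eta^2)/A.
$$

The last expression has $L^2$ norm $\lesssim\delta$.

*Learning error.* Identify $\mathcal G_t$ with the corresponding set of values of $Y_t$. By (6) and $d\ge1/L$,

$$
\mathbb E\,\frac{|\hat m(Y_t)-\tilde m(Y_t)|^2\mathbf 1_{\mathcal G_t}}{\omega}
=t^{-d/2}\int_{\mathcal G_t}|\hat m-\tilde m|^2q\le4t^{1/(2L)-d/2}\eta^2\le4\eta^2.
$$

Combining the last two bounds proves the first part of (9). ∎

Hölder's inequality and (8) remove the weight in (9), at the cost of a smaller exponent:

$$
\|f\|_{3/2}\le\|1+\omega\|_3^{1/2}\Big(\mathbb E\frac{|f|^2}{1+\omega}\Big)^{1/2}\lesssim\Big(\mathbb E\frac{|f|^2}{1+\omega}\Big)^{1/2}. \tag{10}
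$$

In particular, let $\bar m=z+[\hat m-z]_{\eta^{-1/4}}$. At the point $\xi_1$,

$$
|\bar m-m|\le|\hat m-m|\mathbf 1_{\mathcal G_1}+2\eta^{-1/4}\mathbf 1_{\mathcal G_1^c}+\eta|m-z|^5,
$$

and $\mathbb P(\mathcal G_1^c)\lesssim\eta^8$ by (8) and (9). Hence

$$
\|\bar m(\xi_1)-m(\xi_1)\|_{3/2}\lesssim\eta,\qquad \|\bar m(\xi_1)\|_6\lesssim1. \tag{11}
$$

For the second bound, the event $|\bar m-m|>1$ has probability $\lesssim\eta^{3/2}$, while $|\bar m|^6\le C\eta^{-3/2}$ everywhere.

## Appendix B. Proof of dimension-free calibration

**Population identities.** The equation $k''=sk'+dk$ gives $\Delta H=y\cdot\nabla H+dH$. Dividing by $H$ and translating yields (2). The map $m_b$ and its symmetric Jacobian have polynomial growth, which justifies the integrations by parts below.

The vector $Y-W$ is independent of $Y'$. Integration by parts in this vector gives

$$
\mathbb E[\nabla\cdot m_b(Y)\mid Y']=\mathbb E[(Y-W)\cdot m_b(Y)\mid Y'].
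$$

Substitution in (2) yields

$$
\mathbb E[T\mid Y']=d+b\cdot\mathbb E[u(Y)\mid Y'].
$$

Taking expectations gives the formula for $d$. Taking covariances with $u(Y')$ gives $\Gamma b=\gamma$.

Let $u_n$ be the Hermite component of $u$ of degree $n$. Then $\Gamma=\sum_{n\ge1}2^{-n/2}\,\mathbb E[u_nu_n^\top]$. Thus $\Gamma$ is positive semidefinite, and $\Gamma v=0$ exactly when $v\cdot u$ is a constant $\lambda$. In that case $q(y+sv)=e^{\lambda s}q(y)$ for all real $s$, and polynomial growth of $q$ forces $\lambda=0$. Gaussian convolution is injective on tempered measures, so $v\in V$. The converse is immediate.

**The sampled subspace suffices.** Put

$$
Q=Y\cdot m_b(Y)-\nabla\cdot m_b(Y)=|m_b(Y)|^2-b\cdot u(Y)-d,
$$

where the second equality is (2). Integration by parts gives $\mathbb E[fQ]=\mathbb E[\nabla f\cdot m_b]$. Apply this to the coordinates of $m_b$ and of $Y$, using the second expression for $Q$ in the latter case:

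$$
\mathbb E[m_bQ]=\mathbb E[(\nabla m_b)m_b],\qquad
\mathbb Em_b=\mathbb E[YQ]=2\,\mathbb E[(\nabla m_b)m_b]-\mathbb E[\nabla m_b]\,b+b.
$$

Since $\mathbb E[\nabla m_b]v=\mathbb E[m_b\,(v\cdot Y)]$, we obtain

$$
b=\mathbb E\big[m_b(Y)\,(1+b\cdot Y-2Q)\big]. \tag{12}
$$

Exchangeability of $(Y,Y')$ and symmetry of $\nabla m_b$ likewise give

$$
\Gamma v=2^{-1/2}v+\mathbb E\big[m_b(Y)\,\{v\cdot(u(Y')-\mathbb Eu)-2^{-1/2}v\cdot Y\}\big]. \tag{13}
$$

By (7), the scalar factors in (12) and (13) have $L^3$ norms $\lesssim1$ and $\lesssim|v|$. In particular, $\|\Gamma\|_{\rm op}\lesssim1$.

Apply (11) with reference point $x_0$ and $z=-b$, and translate. For the map $\bar m$ of Algorithm 1 this gives

$$
\|\bar m(Y)-m_b(Y)\|_{3/2}\lesssim\eta,\qquad \|\bar m(Y)\|_6\lesssim1. \tag{14}
$$

Let $\Sigma=\mathbb E[\bar m\bar m^\top]$, and let $\Sigma_n$ be its empirical version from the $n=\eta^{-5}$ values in step 1. In Frobenius norm, $\mathbb E\|\Sigma_n-\Sigma\|_F^2\lesssim1/n$. So $\|\Sigma_n-\Sigma\|_F\le\eta^2$ outside an event of probability $\lesssim\eta$. Fix a sample for which this holds.

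For a unit vector $e\perp\operatorname{range}P$, we have $\mathbb E(e\cdot\bar m)^2=e^\top(\Sigma-\Sigma_n)e\le\eta^2$. By (14), $\|e\cdot m_b\|_{3/2}\lesssim\eta$. Hölder's inequality in (12) and (13) now gives

$$
|b-Pb|\lesssim\eta,\qquad \|(I-P)\Gamma P\|_{\rm op}\lesssim\eta. \tag{15}
$$

**Estimation.** For unit vectors $e$, (14) and the independence of $W$ from $Y$ give

$$
\|e\cdot u\|_6+\|e\cdot\bar u\|_6+\|T\|_3+\|\bar T\|_3\lesssim1,\qquad \|\bar T-T\|_{6/5}\lesssim\eta.
$$

By Hölder's inequality, replacing $(u,T)$ by $(\bar u,\bar T)$ changes $\Gamma$ in operator norm, and $\gamma$ in Euclidean norm, by $\lesssim\eta$.

In an orthonormal basis of $\operatorname{range}P$, the sample covariances have at most $n^2+n$ entries. Each is a U-statistic whose kernel has $L^2$ norm $\lesssim1$, so each has variance $\lesssim\eta^{13}$. Their total variance is $\lesssim\eta^3$. Outside another event of probability $\lesssim\eta$,

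$$
\|\hat\Gamma-P\Gamma P\|_{\rm op}+|\hat\gamma-P\gamma|\lesssim\eta.
$$

The point $Pb$ is feasible in step 3, and by (15) its residual is $\lesssim\eta$. Therefore $|\hat\Gamma(\hat b-Pb)|\lesssim\eta$. Using $|\hat b-Pb|\le2L$ and (15) again gives $|\Gamma(\hat b-b)|\lesssim\eta$. Hence $\operatorname{dist}(\hat b-b,V)\lesssim\eta/\kappa$.

Finally, $\mathbb Em_b=\mathbb Eu$ is orthogonal to $V$ and has norm $\lesssim1$. By (14), the conditional expected error in step 4 is $\lesssim\eta+\operatorname{dist}(\hat b-b,V)$. This completes the proof of Proposition 1. ∎

## Appendix C. Stability of the self-similar diffusion

We prove Proposition 2. Take $z=0$ in Appendix A, and put $s_j=2^j\eta$. Then

$$
2^{-j}=\eta/s_j,\qquad r_j=\eta s_j^{-3/2},\qquad \delta(2^j)=\eta+s_j^{1+\beta}\le2s_j.
$$

Each fixed positive power of $s_j$ has a bounded sum over $0\le j\le J$.

Let $t_i=1+i\eta^2$ be the grid, which contains every $4^j$ and has at most $\eta^{-4}$ points. Let $[t]$ be the last grid point not exceeding $t$. For $\mathcal A_j=\bigcap_{t_i\le4^j}\mathcal G_{t_i}$, (8) and (9) give

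$$
\mathbb P(\mathcal A_j^c)\lesssim\mathbb P\big(|X|>1/(32s_j)\big)+\eta^4\lesssim s_j^4. \tag{16}
$$

Regard $\hat X$ as a functional of the path. The algorithm evaluates it under the law $\hat{\mathbb P}$ of $d\xi_t=\hat M_{[t]}dt+dB_t$. We first evaluate it under $\mathbb P$.

**The readout on ideal paths.** Put $I_j=M_{4^j}-M_{4^{j-1}}$, with $M_{1/4}=0$. By (8),

$$
\|I_j\|_4\lesssim2^{-j},\qquad \mathbb E\Big|X-\sum_jI_j\Big|\lesssim\eta.
$$

Let $e_j=|\hat M_{4^j}-M_{4^j}|$, with $e_{-1}=0$, and let $\zeta_j=\min\{2r_j,e_j+e_{j-1}\}$. Projection onto a ball is $1$-Lipschitz, so

$$
|\hat I_j-I_j|\le\zeta_j+|I_j|^4/r_j^3,\qquad |\hat I_j|\le|I_j|+\zeta_j.
$$

By (9) and (10), $\|(e_j+e_{j-1})\mathbf 1_{\mathcal A_j}\|_{3/2}\lesssim2^{-j}\delta(2^j)$. Together with (16), this yields

$$
\mathbb E|\hat I_j-I_j|\lesssim\eta\big(2^{-j}+s_j^\beta+s_j^{5/2}+s_j^{1/2}\big),
$$

$$
\mathbb E\zeta_j^3\lesssim r_j^{3/2}\big(2^{-j}\delta(2^j)\big)^{3/2}+r_j^3s_j^4\lesssim2^{-3j}.
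$$

Thus, under $\mathbb P$,

$$
\mathbb E|\hat X-X|\lesssim\eta,\qquad \|\hat I_j\|_3\lesssim2^{-j}. \tag{17}
$$

**The change of path law.** Condition on $\xi_1$, which has the same law under $\mathbb P$ and $\hat{\mathbb P}$. Let $h_j=h_j(\xi_1)$ be the Hellinger distance between the conditional laws on $\mathcal F_{4^j}$, normalized by $h_j^2=\int(\sqrt{d\mathbb P}-\sqrt{d\hat{\mathbb P}})^2$. Put

$$
\Theta_t=\int_1^t|\hat M_{[s]}-M_s|^2\,ds,\qquad \vartheta=\mathbb E[\min\{1,\Theta_{4^j}\}\mid\xi_1].
$$

We claim that $h_j^2\le6\vartheta$. Both drifts are square integrable along every continuous path on a bounded interval. The two laws are therefore equivalent [15, Chapter 7], with density process

$$
\mathcal Z_t=\exp\Big\{\int_1^t(\hat M_{[s]}-M_s)\cdot dB_s-\Theta_t/2\Big\}.
$$

Let $\tau$ be the earlier of $4^j$ and the first time $\Theta_t=1$. With expectations conditional on $\xi_1$,

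$$
\mathbb E\sqrt{\mathcal Z_\tau}\ge1+\tfrac12\mathbb E\log\mathcal Z_\tau=1-\vartheta/4,\qquad
\mathbb E(\sqrt{\mathcal Z_\tau}-1)^2\le\vartheta/2.
$$

On $\{\Theta_{4^j}<1\}$ we have $\mathcal Z_{4^j}=\mathcal Z_\tau$. The complement has probability at most $\vartheta$. Using $x\le2+(x-1)^2$ on that complement gives

$$
\mathbb E\sqrt{\mathcal Z_{4^j}}\ge1-\vartheta/4-2\vartheta-\vartheta/2,
$$

which proves the claim.

Since $M$ is a martingale, $\mathbb E\int_1^{4^J}|M_t-M_{[t]}|^2dt\le\eta^2\,\mathbb E|X|^2$. The weight $\omega$ is a function of $\xi_1$. Hence (9) and (16) give

$$
\mathbb E\frac{h_j^2}{1+\omega}\lesssim s_j^4+\eta^2+\sum_{t_i<4^j}\frac{\eta^2\delta(\sqrt{t_i})^2}{t_i}\lesssim\eta^2(1+j)+s_j^{2+2\beta}.
$$

By (10),

$$
\|h_j\|_{3/2}\lesssim s_ja_j,\qquad a_j:=2^{-j}\sqrt{1+j}+s_j^\beta,\qquad \sum_ja_j\le C. \tag{18}
$$

**Summation over scales.** Let $f$ be $1$-Lipschitz, and write

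$$
f(\hat X)-f(0)=\sum_{j=0}^Jf_j,\qquad f_j=f\Big(\sum_{i\le j}\hat I_i\Big)-f\Big(\sum_{i<j}\hat I_i\Big).
$$

Each $f_j$ is $\mathcal F_{4^j}$-measurable and satisfies $|f_j|\le|\hat I_j|\le r_j$. For densities $p$ and $\hat p$,

$$
\hat p-p=2\sqrt p\,(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2.
$$

Apply this identity conditionally on $\xi_1$, followed by the Cauchy–Schwarz and Hölder inequalities. Using $h_j^2\le2h_j^{3/2}$, (17) and (18), we get

$$
|\hat{\mathbb E}f_j-\mathbb Ef_j|\le2\|h_j\|_{3/2}\|\hat I_j\|_3+r_j\,\mathbb Eh_j^2\lesssim\eta\,(a_j+a_j^{3/2}).
$$

Summing over $j$ and using (17) gives $|\hat{\mathbb E}f(\hat X)-\mathbb Ef(X)|\lesssim\eta$. Kantorovich duality completes the proof. ∎

## Appendix D. Proof of the weight correction

We prove Proposition 3. Integrating $\Pi_y$ against $\varphi(y)\,dy$ shows that $X$ has law

$$
e^{-\mathbb E\log H(Z)}\,\alpha(x)\,\nu(dx),\qquad \alpha(x)=\mathbb Ee^{-\ell(x+Z)}.
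$$

Let $|x|\le1$. By (7), $\|e^{-\ell(x+Z)}\|_p\lesssim1$ for every fixed $p$. Therefore $|\nabla\alpha(x)|=|\mathbb E[Ze^{-\ell(x+Z)}]|\lesssim1$. Also,

$$
\mathbb E\,\ell(x+Z)=\int_0^1x\cdot\mathbb E\,m(sx+Z)\,ds\le3w+1+\sqrt d.
$$

Jensen's inequality gives $\alpha(x)\ge\alpha_*$.

**Estimating $\alpha$.** For fixed $\tau$, the vectors $Z\cos\tau+W\sin\tau$ and $Z\sin\tau-W\cos\tau$ are independent standard Gaussians. Moreover,

$$
\log H(Z)-\log H(W)=\int_0^{\pi/2}m(Z\cos\tau+W\sin\tau)\cdot(Z\sin\tau-W\cos\tau)\,d\tau.
$$

With $m$ in place of $\bar m$, the estimate $\hat\ell_i$ is therefore conditionally unbiased for $\ell(Z_i)$, with mean squared error $\lesssim1/n$. By the independence just noted and (11), replacing $m$ by $\bar m$ costs $\lesssim\eta$ in $L^{3/2}$. Thus $E_i=|\hat\ell_i-\ell(Z_i)|$ satisfies $\|E_i\|_{3/2}\lesssim\eta$. Next,

$$
\big|\min\{e^{-\hat\ell_i},\eta^{-1/4}\}-e^{-\ell(Z_i)}\big|
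\le e^{1-\ell(Z_i)}E_i+\eta^{-1/4}\mathbf 1_{\{E_i>1\}}+\eta\,e^{-5\ell(Z_i)}.
$$

Each term has $L^{6/5}$ norm $\lesssim\eta$; for the middle term, use $\mathbb P(E_i>1)\lesssim\eta^{3/2}$. The factor $e^{x\cdot Z_i-|x|^2/2}$ is bounded in $L^6$. The average of the exact summands in (5) has standard deviation $\lesssim n^{-1/2}=\eta$. Hence

$$
\sup_{|x|\le1}\mathbb E|\hat\alpha(x)-\alpha(x)|\lesssim\eta. \tag{19}
$$

**Rejection.** Let $f$ be $1$-Lipschitz on the sphere. After subtracting a constant, assume $|f|\le1$. The function

$$
\Psi_f(x)=\chi(|x|)\,f(x/|x|)\,\alpha_*/\alpha(x),\qquad \Psi_f(0)=0,
$$

has Lipschitz constant $\lesssim1$. Polar integration gives

$$
\mathbb E\Psi_f(X)=\pi_*\int f\,d\Lambda,\qquad
\pi_*=\alpha_*e^{-\mathbb E\log H(Z)}\int_0^1\chi(r)r^{d-1}dr,
$$

and $1/\pi_*\lesssim1$ by (7). The estimate $\hat\alpha$ is independent of $\hat X$. For one trial, Proposition 2 and (19) therefore give

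$$
\Big|\mathbb E\big[f(\hat X/|\hat X|)\,\mathbf 1_{\rm accept}\big]-\pi_*\int f\,d\Lambda\Big|\le e^{Cw^2}\eta.
$$

This also applies to $f=1$. If the right side exceeds $\pi_*/2$, then $1\lesssim\eta$ and the claim is trivial. Otherwise each trial is accepted with probability at least $\pi_*/2$, and division shows that the accepted direction has law within $\lesssim\eta$ of $\Lambda$ in $W_1$. All $1/\eta$ trials fail with probability at most $2\eta/\pi_*\lesssim\eta$. ∎

## Appendix E. Proof of the lower bounds

In each case we construct two measures for which the estimator receives the same input. By the triangle inequality, its risk is at least half the distance between their angular measures. All examples lie in a plane, so (A2) holds, and they satisfy (A1) with $a=d$. In orthogonal coordinates we take the score to be exact. Constants in this appendix depend on the parameters stated in Theorem 2.

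**Changing weights.** On a line, let $\Lambda_s=s\delta_{1}+(1-s)\delta_{-1}$ for $s\in[1/2,3/4]$. Let $\mu_s$ be $d$ times the corresponding cone, restricted to the unit ball. Put

$$
p_\pm(y)=\int_0^{1/\sigma}r^{d-1}\varphi(y\mp r)\,dr,\qquad p_s=sp_++(1-s)p_-.
$$

The denoisers of $p_\pm$ satisfy $|m_\pm(y)|\le|y|+\sqrt d$, because truncation only lowers the posterior mean of the radius. The denoisers of $p_s$ and $p_{1/2}$ differ by

$$
\big(s-\tfrac12\big)\frac{p_+p_-}{p_s\,p_{1/2}}\,(m_+-m_-).
$$

Also $\min\{p_+,p_-\}\le k(0)\varphi$. Under $\mu_s$, the exact score of $\mu_{1/2}$ therefore has loss at most

$$
C\sigma^d\big(s-\tfrac12\big)^2\int\min\{p_+,p_-\}\,(|y|+\sqrt d)^2\,dy\le C'\sigma^d\big(s-\tfrac12\big)^2.
$$

Choose $s-\frac12$ to be a small multiple of $\varepsilon$. Since $W_1(\Lambda_s,\Lambda_{1/2})=2s-1$, this gives the first term in (a).

**Twisting a star.** Let $\Lambda^0$ be uniform on $n$ equally spaced planar directions, and let $\Lambda^1$ be its rotation by $\pi/n$. Then $W_1(\Lambda^0,\Lambda^1)=2\sin(\pi/(2n))\ge2/n$.

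Let $\mu^0$ be the normalized restriction of the cone over $\Lambda^0$ to the unit ball. Put $r_*=2(2\pi/n)^{1/\beta}$. Take a smooth $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Obtain $\mu^1$ from $\mu^0$ by rotating the circle of radius $r$ through the angle $(\pi/n)\psi(r/r_*)$.

Relative to the cone over $\Lambda^1$, the displacement vanishes for $r\le r_*/2$. For larger $r$ it is at most $\pi r/n\le r^{1+\beta}/2$. Thus $\mu^i$ satisfies (A1) with angular measure $\Lambda^i$.

Choose

$$
n=\Big\lceil A\big(\sqrt{\log(1/\sigma)}/\sigma\big)^{\beta/(1+\beta)}\Big\rceil,\qquad R=r_*/\sigma,
$$

with $A\ge1$ fixed below. Then $n/R$ is comparable to $A^{1+1/\beta}\sqrt{\log(1/\sigma)}$, with constants depending only on $\beta$. For small $\sigma$ we have $r_*\le1$ and $1\le R\le n\le2R^2$.

Let $p^i$ be the density of $X^i/\sigma+Z$, where $X^i\sim\mu^i$, and let $f=p^0-p^1$. Define

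$$
\|f\|_*=\int(1+|y|)^2(|f|+|\nabla f|)\,dy,\qquad g_r(\phi,y)=\varphi\big(y-r(\cos\phi,\sin\phi)\big).
$$

The function $g_r$ is entire and periodic in $\phi$, and

$$
|g_r(\phi+is,y)|=\varphi\big(y-r\cosh s\,(\cos\phi,\sin\phi)\big)\,e^{r^2\sinh^2(s)/2}.
$$

For $|s|\le1$ this gives $\|g_r(\phi+is,\cdot)\|_*\le C(1+r)^3e^{r^2s^2}$. Shifting the contour bounds the norm of the $l$th Fourier coefficient in $\phi$ by $C(1+r)^3e^{r^2s^2-|l|s}$, for $0\le s\le1$.

Averaging over $n$ equally spaced angles keeps only $l\in n\mathbb Z$. In $f$, the term $l=0$ cancels and only radii $r\le R$ contribute. Taking $s=n/(2R^2)$ yields

$$
\|f\|_*\le CR^3e^{-n^2/(4R^2)}.
$$

Let $u^i=\nabla\log p^i$. Define a common normalized field equal to $u^0$ where $p^0\ge p^1$, and to $u^1$ elsewhere. We have $p^0(u^0-u^1)=\nabla f-fu^1$ and $|u^i|\le|y|+1/\sigma$. Under either measure, the loss of the common field is therefore at most

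$$
\int|u^0-u^1|^2\min\{p^0,p^1\}\le C\sigma^{-2}\|f\|_*\le C\sigma^{-5}e^{-n^2/(4R^2)}.
$$

For large $A$ and small $\sigma$, this is at most $\sigma^{2N+d}\le\varepsilon^2\sigma^d$. The risk is at least $1/n$, which completes (a).

**A bounded window.** Now let $\mu^1$ be the rigid rotation of $\mu^0$ by $\pi/n$, with $n$ to be chosen. For $|y|\le R_0$,

$$
|g_r(\phi\pm i,y)|+|\nabla_yg_r(\phi\pm i,y)|\le C(1+r)e^{-r^2/2+2rR_0}.
$$

The same contour shift gives $|f|+|\nabla f|\le C\sigma^de^{-n}$ on this disk. There, $p^i$ is comparable to $\sigma^d$ and $|\nabla p^i|\le C\sigma^d$. Hence $|u^0-u^1|\le Ce^{-n}$.

Under $\mu^0$, supply its exact score. Under $\mu^1$, supply the score of $\mu^0$ inside $B(0,R_0\sigma)\subset\mathbb R^D$ and the exact score outside. The two fields agree on the window. The loss of the second is at most

$$
C\sigma^de^{-2n}\,\mathbb P(\chi^2_{D-2}\le R_0^2)\le C\sigma^de^{-2n}\,e^{R_0^2}\,3^{-(D-2)/2}.
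$$

For every $D$, condition (1) holds with some $n\le C\log(2/\varepsilon)$. If $D\ge C_0\log(2/\varepsilon)$, it holds with $n=3$. This proves (b). ∎

## Appendix F. Proof of the sharp inequality

Write $\mathcal I=\int|F_\Lambda-F_{\Lambda'}|^2q_\Lambda$, and use primes for objects defined by $\Lambda'$.

**An entropy identity.** Run (4) for each cone from $\xi_1=y$. Both drifts have linear growth, since $|m(y)|\le|y|+\sqrt d$. By Girsanov's theorem, the relative entropy of the two path laws up to time $t_1$ is $\frac12\mathbb E_y\int_1^{t_1}|M_t-M_t'|^2dt$.

As $t_1\to\infty$, this increases to the relative entropy of the full path laws. That limit equals $\mathrm{KL}(\Pi_y\|\Pi_y')$, because $X=\lim\xi_t/t$ and the law of the path given $X$ is the same in both models. Integrate against $q_\Lambda(y)\,dy$. Under the resulting measure $\mathbb Q$, the variable $\xi_t/\sqrt t$ has density $t^{-d/2}q_\Lambda$. Hence

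$$
\mathcal J(\Lambda,\Lambda'):=\int\mathrm{KL}(\Pi_y\|\Pi_y')\,q_\Lambda(y)\,dy=\frac{\mathcal I}2\int_1^\infty t^{-1-d/2}\,dt=\frac{\mathcal I}d. \tag{20}
$$

If $\Lambda$ is not absolutely continuous with respect to $\Lambda'$, then (20) is infinite and there is nothing to prove. Otherwise let $f=d\Lambda/d\Lambda'$. We may assume that $f$ is not almost surely $1$.

**Reduction to two rays.** With $q_\theta(y)=\varphi(y)k(\theta\cdot y)$,

$$
\mathcal J(f\Lambda',\Lambda')=\int\inf_{\lambda>0}\int\Big(f\log\frac f\lambda-f+\lambda\Big)q_\theta(y)\,d\Lambda'(\theta)\,dy.
$$

For fixed $f$, this is concave in $\Lambda'$. In contrast, $\mathrm{KL}(f\Lambda'\|\Lambda')=\int(f\log f-f+1)\,d\Lambda'$ is linear.

The measure $\Lambda'$ is a mixture of point masses on $\{f=1\}$ and of the measures

$$
\frac{(1-f(\theta'))\,\delta_\theta+(f(\theta)-1)\,\delta_{\theta'}}{f(\theta)-f(\theta')},\qquad f(\theta)>1>f(\theta').
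$$

The mixing measure on pairs is $(f(\theta)-f(\theta'))\,d\Lambda'(\theta)\,d\Lambda'(\theta')/\int(f-1)_+\,d\Lambda'$. Each component integrates $f$ to $1$. It therefore suffices to prove the theorem when both measures are carried by two directions $\theta_1,\theta_2$.

**Two rays.** Let $\Lambda$ and $\Lambda'$ give $\theta_1$ the weights $p\in[0,1]$ and $p'\in(0,1)$, and write $q_i=q_{\theta_i}$. As a function of $p$, the integrand of $\mathcal J$ vanishes together with its first derivative at $p'$. Its second derivative is

$$
\frac{q_1q_2}{p(1-p)\,(pq_1+(1-p)q_2)}.
$$

Taylor's formula and Tonelli's theorem give

$$
\mathcal J=\int_{p'}^p\frac{(p-s)\,\Omega(s)}{s(1-s)}\,ds,\qquad
\mathrm{KL}(\Lambda\|\Lambda')=\int_{p'}^p\frac{p-s}{s(1-s)}\,ds,\qquad
\Omega(s)=\int\frac{q_1q_2}{sq_1+(1-s)q_2}\,dy.
$$

The function $\Omega$ is convex. The reflection exchanging $\theta_1$ and $\theta_2$ shows that $\Omega(s)=\Omega(1-s)$. With $g_i=\theta_i\cdot Z$, it follows that

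$$
\Omega(s)\ge\Omega(\tfrac12)=2\,\mathbb E\frac{k(g_1)k(g_2)}{k(g_1)+k(g_2)}
=2\int_0^\infty\mathbb E\big[e^{-t/k(g_1)}\,e^{-t/k(g_2)}\big]\,dt.
$$

Each factor is an increasing function of a standard Gaussian variable. By the rearrangement inequality, the expectation is smallest when $g_2=-g_1$. Thus $\Omega(s)\ge\lambda_d/d$, and (20) proves the inequality.

**Sharpness.** Take $\theta_2=-\theta_1$ and $p'=1/2$. Then $\min\{q_1,q_2\}\le k(0)\varphi$, so $\Omega$ is finite and continuous on $(0,1)$. As $p\to1/2$, the ratio $\mathcal I/\mathrm{KL}(\Lambda\|\Lambda')$ tends to $d\,\Omega(1/2)=\lambda_d$.

For $d=1$ we have $k=\Phi/\Phi'$, where $\Phi$ is the standard normal distribution function. Hence $\lambda_1=2\int_{\mathbb R}\Phi(1-\Phi)=2/\sqrt\pi$. ∎
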